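# Linearizing the constraints may prevent the recognition of optimal points, whatever the Hessians and multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract** We exhibit a polynomial problem on which every bounded sequence whose steps satisfy the linearized constraints converges to the solution, while the smallest possible norm of the gradient of the Lagrangian tends to the full norm of the objective gradient. Initial points, Hessian approximations and multipliers are arbitrary, and the Newton–Lagrange method generates such sequences from an open set of initial data. With arbitrary step lengths in $(0,1]$, the same value is the upper limit along every sequence that converges to the solution. In a second example, Newton's method with least-squares multipliers converges from almost every initial point, with a residual that does not tend to zero.

**Keywords** Constrained optimization · Sequential quadratic programming · Approximate KKT conditions · Stopping criteria

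**Mathematics Subject Classification** 90C30 · 90C46 · 90C55

## 1 Introduction

We are concerned with the problem

$$\text{Minimize}\quad f(x)\quad\text{subject to}\quad h(x)=0, \tag{1}$$

with smooth $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$. The columns of $\nabla h(x)$ are the gradients of the constraints, and $\|\cdot\|$ is the Euclidean norm. The best Karush–Kuhn–Tucker (KKT) residual available at $x$ is

$$r(x)=\min_{\lambda\in\mathbb R^m}\|\nabla f(x)+\nabla h(x)\lambda\|\le\|\nabla f(x)\|.$$

Every local minimizer of (1), with or without Lagrange multipliers, is the limit of some sequence along which $r$ tends to zero [1]. This Approximate KKT (AKKT) condition supports the usual stopping test

$$\|\nabla f(x^k)+\nabla h(x^k)\lambda^k\|\le\varepsilon_1\quad\text{and}\quad\|h(x^k)\|\le\varepsilon_2. \tag{2}$$

A Sequential Quadratic Programming (SQP) method [8] computes a direction $d^k$ from

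$$B_kd^k+\nabla f(x^k)+\nabla h(x^k)\lambda^{k+1}=0,\qquad h(x^k)+\nabla h(x^k)^Td^k=0, \tag{3}$$

and sets $x^{k+1}=x^k+\alpha_kd^k$. In the Newton–Lagrange method, $\alpha_k=1$ and $B_k$ is the Hessian of the Lagrangian at $(x^k,\lambda^k)$.

Andreani, Martínez, Santos and Svaiter [4] showed that this method may approach a minimizer without satisfying (2) with its own multipliers. The closest result to ours, and the strongest that we know, is due to Andreani, Martínez and Santos [3, Theorem 1]. For the minimization of $x_1$ subject to $x_1^2+x_2^2=0$, they found an open set of initial data from which $x^k\to0$ and $r(x^k)\to(\sqrt5-1)/4$. They reported that, in this example, the failure disappears if the Hessian is evaluated at the least-squares multipliers. They left that variant for further study and asked whether stabilization or globalization is a remedy.

Positive results are known for SQP methods with bounded matrices $B_k$, under additional assumptions; see [10] and [2, Sect. 4.2]. For degenerate problems that do have multipliers, the attraction of Newton's method to critical ones is studied in [6].

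One may therefore hope that suitable multipliers, matrices, step lengths or initial points always produce an AKKT sequence. All these choices preserve the relation

$$\nabla h(x^k)^T(x^{k+1}-x^k)=-\alpha_kh(x^k),\qquad 0<\alpha_k\le1. \tag{4}$$

An infinite sequence that satisfies (4) will be called *admissible*.

In Sect. 2 we construct a problem, with $\|\nabla f\|\equiv1$ and a single feasible point, on which (4) alone forces the failure. With unit steps, every bounded admissible sequence converges to the solution and has $\lim r(x^k)=1$, the largest possible value. With arbitrary step lengths, every admissible sequence that converges to the solution has $\limsup r(x^k)=1$. The Newton–Lagrange method converges on this problem from an open set. Thus the conclusion of [3] holds with the optimal constant, and it extends from some sequences of one method to all bounded sequences of all full-step SQP methods.

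The strategy of treating a whole class of algorithms through its linearized constraints is due to Wächter and Biegler [11]; see also [5]. In their example the iterates cannot approach the feasible set, whereas here they can converge to the global minimizer. The technique of rescaling Newton's iteration to obtain an attracting fixed point is taken from [3].

Section 3 deals with a linear objective and a single analytic constraint. We prove that the obstruction of Sect. 2 cannot occur at a strict minimizer of such a problem, but that the least-squares variant proposed in [3] may still fail.

## 2 An example

Fix an integer $N\ge20$ and define $\beta=6/7$, $a=\beta^{-3}$,

$$A=N+\frac12,\quad K=98N+13,\quad B=\frac{28A}{14N-3},\quad G=\frac{14N+2}{7a-2},\quad C=\frac73(2a-1)G^2.$$

Note that $K/49=2A-\beta^2$ and $G>N$. For $x=(u,v,z,w)^T\in\mathbb R^4$, let

$$s=s(x)=(u-Kw^2,\ v-Kw^2,\ wz)^T\quad\text{and}\quad Q(x)=\|s\|^2+Bw^4.$$

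Our problem is

$$\text{Minimize}\quad z\quad\text{subject to}\quad h_1(x)=h_2(x)=h_3(x)=0, \tag{5}$$

where

$$\begin{aligned}
h_1(x)&=w^7,\\
h_2(x)&=\big(s_1-(G+1)w^2\big)^2+s_2^4+z^4-w^3z+Cw^4,\\
h_3(x)&=w^{14N}Q(x)+h_2(x)^{4N}.
\end{aligned}$$

If $w=0$, then $h_2(x)=u^2+v^4+z^4$. Hence $x^*=0$ is the only feasible point. Since $\nabla h(x^*)=0$, we have $r(x^*)=1$.

For $w\ne0$ we use the scaled variable $p=s/w^2$, so that

$$x=\big((K+p_1)w^2,\ (K+p_2)w^2,\ p_3w,\ w\big)^T. \tag{6}$$

With $e=(1,1,0)^T$, define

$$W=\{x\in\mathbb R^4:\ w\ne0,\ \|p-e\|<1/2\}.$$

The first constraint prescribes the decrease of $w$, and the second makes the residual large on $W$. The third pushes the iterates away from $x^*$ when they are outside $W$.

**Lemma 1** *If $x\in W$, then $r(x)\ge1-3w^2$.*

*Proof* We may assume that $|w|\le1$. We have $p_1,p_2\in(1/2,3/2)$ and $|p_3|<1/2$. Put $X=p_1-1-G$. A vector $\tau=(\tau_1,\tau_2,1,0)^T$ is orthogonal to $\nabla Q(x)$ and $\nabla h_2(x)$ if

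$$p_1\tau_1+p_2\tau_2=-wp_3\quad\text{and}\quad 2X\tau_1+4w^4p_2^3\tau_2=w(1-4p_3^3).$$

Eliminating $\tau_2$, we get

$$(2X-4w^4p_1p_2^2)\,\tau_1=w\,(1-4p_3^3+4w^4p_2^2p_3).$$

The coefficient of $\tau_1$ is less than $-18$, and the right-hand side is at most $6|w|$ in modulus. So the system has a solution with $|\tau_1|\le|w|/3$ and $|\tau_2|\le2|w|$.

Since $\tau_4=0$, this vector is also orthogonal to $\nabla h_1(x)$ and $\nabla h_3(x)$. Hence $\tau^T(\nabla f(x)+\nabla h(x)\lambda)=1$ for every $\lambda$, and

$$r(x)\ge\|\tau\|^{-1}\ge(1+6w^2)^{-1/2}\ge1-3w^2.\qquad\square$$

In the next two lemmas, $x\ne x^*$ and $x^+=x+d$, where $\nabla h(x)^Td=-\alpha h(x)$ and $0<\alpha\le1$. We write $b=1-\alpha/7$, and the superscript $+$ denotes evaluation at $x^+$.

**Lemma 2** *We have $w\neq0$ and $w^+=bw$. Moreover, the vector $\sigma=(b^2p_1^+,b^2p_2^+,bp_3^+)^T$ satisfies*

$$p^T\sigma=(1-\alpha)\|p\|^2+\alpha E+\frac{\alpha p_3^2}{7}+\frac{\alpha(4N-1)h_2(x)^{4N}}{2w^{14N+4}}, \tag{7}$$

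*where $E=A(\|p\|^2+2)-\alpha(2A-\beta^2)p^Te$.*

*Proof* Suppose that $w=0$. Then $h_2>0$, $h_3=h_2^{4N}$ and $\nabla h_3=4Nh_2^{4N-1}\nabla h_2$ at $x$. The second and third linearized constraints give $4N\alpha h_2^{4N}=\alpha h_2^{4N}$, a contradiction. Thus $w\ne0$, and the first linearized constraint gives $d_4=-\alpha w/7$.

Using the first two linearized constraints, the third one becomes

$$w^{14N}(\nabla Q^Td-2N\alpha Q)-4N\alpha h_2^{4N}=-\alpha w^{14N}Q-\alpha h_2^{4N}.$$

Equivalently,

$$\frac{\nabla Q^Td}{2w^4}=\alpha(A-1)(\|p\|^2+B)+\frac{\alpha(4N-1)h_2^{4N}}{2w^{14N+4}}. \tag{8}$$

From the definition of $s$,

$$\nabla s_i^Td=s_i^+-s_i+Kd_4^2\quad(i=1,2),\qquad \nabla s_3^Td=\frac{s_3^+}{b}-\Big(1+\frac\alpha7\Big)s_3.$$

Consequently,

$$\frac{\nabla Q^Td}{2w^4}=p^T\sigma-\|p\|^2+\frac{\alpha^2K}{49}p^Te-\frac{\alpha p_3^2}{7}-\frac{2\alpha B}{7}. \tag{9}$$

Since $K/49=2A-\beta^2$ and $B(A-1+2/7)=2A$, equating (8) and (9) gives (7). $\square$

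**Lemma 3** *If $x\notin W$, then $\|s^+\|\ge(1+\alpha/14)\|s\|>0$. If, in addition, $\alpha\ge16/N$, then $x^+\notin W$.*

*Proof* Let $M=\max\{\|p\|,2\}$. If $\|p\|\le2$, then $\|p-e\|\ge1/2=M/4$. If $\|p\|>2$, then $\|p-e\|\ge\|p\|-\sqrt2\ge M/4$.

When $p^Te\ge0$ we have $E\ge A\|p-e\|^2$, and when $p^Te<0$ we have $E\ge A(\|p\|^2+2)$. In both cases $E\ge AM^2/16$.

The last two terms of (7) are nonnegative and $\|\sigma\|\le b\|p^+\|$. Therefore

$$b\|p\|\,\|p^+\|\ge(1-\alpha)\|p\|^2+\alpha AM^2/16.$$

It follows that $p\ne0$ and

$$b\|p^+\|\ge(1-\alpha)\|p\|+\alpha AM/16. \tag{10}$$

As $A/16\ge5/4$, we obtain

$$\|s^+\|=b^2w^2\|p^+\|\ge\Big(1-\frac\alpha7\Big)\Big(1+\frac\alpha4\Big)\|s\|\ge\Big(1+\frac\alpha{14}\Big)\|s\|>0.$$

If $\alpha\ge16/N$, then (10) gives $\|p^+\|\ge M\ge2$. Hence $\|p^+-e\|\ge2-\sqrt2>1/2$. $\square$

We now show that Newton's method can remain in $W$.

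**Lemma 4** *There is a nonempty open set $U\subset\mathbb R^4\times\mathbb R^3$ such that, for $(x^0,\lambda^0)\in U$, all the Newton–Lagrange systems for (5) are nonsingular, $x^k\to x^*$, and $\|\nabla f(x^k)+\nabla h(x^k)\lambda^k\|\to\infty$.*

*Proof* *Rescaling.* Let $D_t=\operatorname{diag}(t^2,t^2,t,t)$ and $(\kappa_1,\kappa_2,\kappa_3)=(7,4,14N+4)$. Then $h_i(D_ty)=t^{\kappa_i}H_i(y,t)$, where

$$\begin{aligned}
H_1&=y_4^7,\\
H_2&=\big(y_1-(K+G+1)y_4^2\big)^2+t^4(y_2-Ky_4^2)^4+y_3^4-y_4^3y_3+Cy_4^4,\\
H_3&=y_4^{14N}Q(y)+t^{2N-4}H_2^{4N}.
\end{aligned}$$

On the set $w\ne0$, replace $(x,\lambda)$ by the coordinates

$$t=w,\qquad q=p-e,\qquad \mu_i=t^{\kappa_i-1}\lambda_i.$$

By (6), $y=D_t^{-1}x=(K+1+q_1,K+1+q_2,q_3,1)^T$. In the unknowns $\delta=D_t^{-1}d$ and $\nu_i=t^{\kappa_i-1}\lambda_i^+$, the Newton–Lagrange system is

$$\sum_{i=1}^3\mu_i\nabla^2H_i\,\delta+\nabla f+\nabla H\,\nu=0,\qquad H+\nabla H^T\delta=0, \tag{11}$$

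with derivatives taken with respect to $y$. It gives $\delta_4=-1/7$, and the next iterate is

$$t^+=\beta t,\qquad y^+=D_\beta^{-1}(y+\delta),\qquad \mu_i^+=\beta^{\kappa_i-1}\nu_i. \tag{12}$$

The coefficients of (11) are polynomials in $(t,q,\mu)$. So (11)–(12) define a map $\Phi(t,q,\mu)=(t^+,q^+,\mu^+)$ that is smooth wherever (11) is nonsingular, including at $t=0$.

*The equations at $t=0$.* By (12),

$$\delta_i+2K/7=\beta^2q_i^+-q_i+2N\quad(i=1,2),\qquad \delta_3=\beta q_3^+-q_3.$$

Put $X=q_1-G$ and

$$\rho=\delta_1+\tfrac27(K+G+1)=\beta^2q_1^+-q_1+aG,$$

where the last equality follows from the definition of $G$. For $t=0$, the first three rows of (11) are

$$\mu_2\rho+\nu_2X+\mu_3(\beta^2q_1^+-2Aq_1)+\nu_3(1+q_1)=0, \tag{13}$$

$$\mu_3(\beta^2q_2^+-2Aq_2)+\nu_3(1+q_2)=0, \tag{14}$$

$$1+\mu_2\big(\tfrac37+12q_3^2\delta_3\big)-\nu_2(1-4q_3^3)+2\mu_3\big(\delta_3-(2N+\tfrac27)q_3\big)+2\nu_3q_3=0. \tag{15}$$

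The fourth row has the form

$$7\nu_1-6\mu_1=\Psi(q,\delta,\mu_2,\mu_3,\nu_2,\nu_3), \tag{16}$$

for some polynomial $\Psi$. The linearizations of $H_2$ and $H_3$ are

$$X^2+2X\rho+(2a-1)G^2+q_3^4-\tfrac47q_3-(1-4q_3^3)\delta_3=0, \tag{17}$$

$$\beta^2(1+q_1)q_1^++\beta^2(1+q_2)q_2^++\beta q_3q_3^+=A\|q\|^2+q_3^2/7. \tag{18}$$

Equation (18) is (7) with $\alpha=1$ and without its last term.

*A fixed point.* Let $\mu_2^*=1/(a-3/7)>0$ and $\mu_3^*=0$. Equations (13)–(15), (17) and (18) hold for

$$q=q^+=0,\qquad\mu_2=\mu_2^*,\qquad\nu_2=a\mu_2^*,\qquad\mu_3=\nu_3=0.$$

With these values and $\nu_1=\beta^{-6}\mu_1$, equation (16) determines a unique $\mu_1=\mu_1^*$.

At $(t,q,\mu)=(0,0,\mu^*)$ we have $\nabla H_1=(0,0,0,7)^T$. The first three components of $\nabla H_2$ and $\nabla H_3$ are $(-2G,0,-1)$ and $(2,2,0)$. So the three gradients are linearly independent, and their orthogonal complement is spanned by $\tau=(1,-1,-2G,0)^T$. Moreover,

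$$\tau^T\Big(\sum_i\mu_i^*\nabla^2H_i\Big)\tau=2\mu_2^*>0. \tag{19}$$

Hence (11) is nonsingular near $(0,0,\mu^*)$, and this point is fixed by $\Phi$.

*Stability.* Keep $t=0$ and let $\Delta$ denote first-order variations at the fixed point. Differentiating (14), (15), (13), (18) and (17), in this order, we find

$$\begin{aligned}
\Delta\mu_3^+&=0,\\
\Delta\mu_2^+&=\tfrac37\beta^3\Delta\mu_2,\\
\beta^2\Delta q_1^+&=(1-a)\Delta q_1-G(a-\tfrac37)^2\Delta\mu_2,\\
\Delta q_2^+&=-\Delta q_1^+,\\
\beta\Delta q_3^+&=\tfrac37\Delta q_3+2G(a\Delta q_1-\beta^2\Delta q_1^+).
\end{aligned}$$

By (16), $\Delta\mu_1^+-\beta^7\Delta\mu_1$ does not depend on $\Delta\mu_1$. Since $t^+=\beta t$, the Jacobian of $\Phi$ is triangular in the ordering $(t,\mu_3,\mu_2,q_1,q_2,q_3,\mu_1)$. Its diagonal entries are

$$\beta,\qquad0,\qquad\frac{3\beta^3}{7},\qquad\frac{1-a}{\beta^2}=-\frac{6223}{7776},\qquad0,\qquad\frac12,\qquad\beta^7.$$

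All of them have modulus less than one. Therefore, in a suitable norm, $\Phi$ is a contraction of every sufficiently small open ball centered at $(0,0,\mu^*)$ into itself (see [9, Sect. 10.1]).

Let $U$ be the part of such a ball with $t>0$, expressed in the variables $(x,\lambda)$. For initial data in $U$ we have $t^k>0$ and $(t^k,q^k,\mu^k)\to(0,0,\mu^*)$. By (6), $x^k\to x^*$.

Finally, the first component of $\nabla f(x)+\nabla h(x)\lambda$ equals $t^{-1}\sum_i\mu_i\,\partial H_i/\partial y_1$. Along the iterates, the sum tends to $-2G\mu_2^*\ne0$ and $t^k\to0$. This proves the last assertion. $\square$

**Theorem 1** *Consider problem (5) with an integer $N\ge20$.*

*(i) Let $\{x^k\}$ be an admissible sequence with $\alpha_k\ge16/N$ for all $k$, for instance with unit steps. Then either $\|x^k\|\to\infty$, or $x^k\to x^*$ and*

$$\|\nabla f(x^k)+\nabla h(x^k)\lambda\|\ge1-3\|h(x^k)\|^{2/7}\quad\text{for all }k\ge0\text{ and }\lambda\in\mathbb R^3. \tag{20}$$

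*In the second case, $\lim r(x^k)=1=\|\nabla f(x^*)\|$.*

*(ii) Let $\{x^k\}$ be an admissible sequence with arbitrary $\alpha_k\in(0,1]$. If $h(x^k)\to0$, then $x^k\to x^*$ and $\limsup r(x^k)=1$.*

*(iii) For $(x^0,\lambda^0)$ in a nonempty open set, the Newton–Lagrange method is well defined, $x^k\to x^*$, and (20) holds. The residual computed with its own multipliers tends to infinity.*

*Proof* By Lemma 2, an iterate different from $x^*$ is never followed by $x^*$. Since $r(x^*)=1$, statements (i) and (ii) hold for the constant sequence $x^*$, and initial terms equal to $x^*$ may be discarded. So we assume that $w^k\ne0$ for all $k$.

(i) Suppose that some iterate is outside $W$. By Lemma 3, so are all the following ones, and $\|s(x^k)\|>0$ is multiplied by at least $1+8/(7N)$ at each step. Hence $\|x^k\|\to\infty$.

Otherwise, $x^k\in W$ for all $k$. Lemma 2 gives $w^k\to0$, and then $x^k\to x^*$ by (6). Inequality (20) follows from Lemma 1, because $w^2=|h_1(x)|^{2/7}$. Since $r\le1$, we get $r(x^k)\to1$.

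(ii) From $h_1(x^k)\to0$ we obtain $w^k\to0$. Then the inequality $h_2\ge z^4-w^3z$ gives $z^k\to0$. So the first two terms of $h_2(x^k)$ tend to zero, and $x^k\to x^*$.

If $x^k\notin W$ for all large $k$, then by Lemma 3 the sequence $\|s(x^k)\|$ is eventually positive and nondecreasing. This contradicts $s(x^k)\to0$. Thus infinitely many iterates lie in $W$, and Lemma 1 gives $\limsup r(x^k)=1$.

(iii) Newton–Lagrange sequences are admissible with $\alpha_k=1$. Apply Lemma 4 and (i). $\square$

*Remark 1* Suppose that $\varepsilon_1+3\varepsilon_2^{2/7}<1$. A bounded sequence as in (i) fails the test (2) at every iteration, for every choice of multipliers. Points that pass the test do exist, but a sequence as in (i) that contains one of them diverges. Any prescribed positive lower bound on the step lengths is covered by taking $N$ large. Without such a bound, we prove only the upper limit in (ii).

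*Remark 2* By (19), the ball in Lemma 4 can be chosen so that the Hessian of the Lagrangian is positive definite on the null space of $\nabla h(x^k)^T$ for all $k$. Each Newton step in (iii) is then the unique minimizer of its quadratic subproblem, and the constraint gradients are linearly independent at every iterate.

*Remark 3* By (3), $r(x^k)\le\|B_kd^k\|$. If the steps are unit and $\{B_k\}$ is bounded, convergence of $\{x^k\}$ therefore implies $r(x^k)\to0$. On problem (5), every infinite sequence generated in this way must have $\|x^k\|\to\infty$. Bounding the matrices thus destroys the convergence of Newton's method.

## 3 Problems with a single constraint

The example of [3, Theorem 1] has a linear objective and one polynomial constraint. Our next result shows that Theorem 1 requires a different kind of problem.

We use the curve selection lemma [7]: if $x^*$ belongs to the closure of a semianalytic set $S$, there is an analytic curve $\gamma:[0,\epsilon)\to\mathbb R^n$ with $\gamma(0)=x^*$ and $\gamma(t)\in S$ for $t>0$.

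**Proposition 1** *Let $f(x)=c^Tx$ with $c\ne0$, let $h:\mathbb R^n\to\mathbb R$ be analytic, and let $x^*$ be a strict local minimizer of (1). There is an admissible sequence with unit steps such that $x^k\to x^*$ and $r(x^k)=0$ for all $k$.*

*Proof* If $\nabla h(x^*)\ne0$, take $x^k=x^*$. Assume that $\nabla h(x^*)=0$.

As $\ell\to\infty$, the minimizers of $f+\ell h^2$ on a small closed ball centered at $x^*$ converge to $x^*$. For large $\ell$ they satisfy $c+2\ell h\nabla h=0$. Hence $x^*$ belongs to the closure of the semianalytic set

$$S=\{x:\ h(x)\ne0\text{ and }\nabla h(x)\text{ is a nonzero multiple of }c\},$$

on which $r$ vanishes. Take a curve $\gamma$ as above and write

$$\nabla h(\gamma(t))=\eta(t)c,\qquad\varphi(t)=c^T(\gamma(t)-x^*),\qquad\psi(t)=h(\gamma(t)).$$

Then $\psi'=\eta\varphi'$, $\psi\not\equiv0$, and $\varphi(0)=\psi(0)=\eta(0)=0$. So $\varphi$ and $\psi$ vanish at zero to finite orders $i$ and $j$, with $1\le i<j$.

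The step from $\gamma(t)$ to $\gamma(t^+)$ satisfies (4) with unit length if and only if

$$\varphi(t^+)=\varphi(t)-\frac{\psi(t)}{\eta(t)}=\Big(1-\frac ij+O(t)\Big)\varphi(t).$$

For small $t>0$, the function $\varphi$ is strictly monotone on $[0,t]$, and the factor in parentheses lies in a fixed compact subinterval of $(0,1)$. Hence there is a solution $t^+\in(0,t)$. Iterating, we obtain $\varphi(t^k)\to0$, and so $t^k\to0$. The sequence $x^k=\gamma(t^k)$ has the required properties. $\square$

For these problems, then, the linearized constraint leaves room for an AKKT sequence. A natural candidate for finding one is the variant of [3, Remark 2], in which $\lambda^k$ is replaced, before each Newton step, by

$$\underline\lambda^k=\arg\min_\lambda\|\nabla f(x^k)+\nabla h(x^k)\lambda\|.$$

However, this variant fails on the problem

$$\text{Minimize}\quad x_1\quad\text{subject to}\quad x_1^2+\tfrac52x_2^2=0. \tag{21}$$

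**Theorem 2** *If $x_1^0x_2^0\ne0$, the Newton–Lagrange method with least-squares multipliers is well defined for (21), $\lim x^k=(0,0)^T$, and $\lim r(x^k)=1/\sqrt3$.*

*Proof* Suppose that $x_1x_2\ne0$ and let $\omega=5x_2^2/(2x_1^2)$. Then

$$\underline\lambda=-\frac1{(2+5\omega)x_1}\quad\text{and}\quad r(x)^2=\frac{5\omega}{2+5\omega}. \tag{22}$$

The Hessian of the Lagrangian is definite and $\nabla h(x)\ne0$, so the Newton system is nonsingular. With $\theta=\lambda^+/\underline\lambda$, its first two rows give

$$d_1=(1+5\omega/2-\theta)x_1\quad\text{and}\quad d_2=-\theta x_2.$$

The linearized constraint yields $\theta=(3+6\omega)/(2+2\omega)$. Therefore

$$x_1^+=\frac{1+3\omega+5\omega^2}{2+2\omega}\,x_1\quad\text{and}\quad x_2^+=-\frac{1+4\omega}{2+2\omega}\,x_2. \tag{23}$$

Both coordinates remain nonzero, and

$$\omega^+=F(\omega)=\omega\Big(\frac{1+4\omega}{1+3\omega+5\omega^2}\Big)^2.$$

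We have $F(\omega)>\omega$ on $(0,1/5)$, $F(1/5)=1/5$, and $F(\omega)<\omega$ for $\omega>1/5$. Moreover,

$$F'(\omega)=\frac{(1+4\omega)(1+9\omega-3\omega^2-20\omega^3)}{(1+3\omega+5\omega^2)^3}>0\quad\text{on }(0,1/5].$$

If some $\omega^k$ lies in $(0,1/5]$, the following terms remain there and are nondecreasing. Otherwise, the whole sequence decreases and stays above $1/5$. In both cases $\omega^k\to1/5$, the only positive fixed point of $F$.

The factors in (23) then tend to $3/4$ and $-3/4$, so $x^k\to0$. By (22), $r(x^k)^2\to1/3$. $\square$

## 4 Conclusions

The failure found in [3] can be forced by the linearized constraints alone. On problem (5), no choice of initial point, Hessian approximations, multipliers and step lengths in $(0,1]$ makes both the infeasibility and the KKT residual tend to zero, although Newton's method converges to the solution from an open set. In particular, a line search along SQP directions is not a general remedy. Least-squares multipliers are not one either, even with a single quadratic constraint.

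Theorem 1 does not cover iterations that violate (4), such as those of stabilized, elastic or Augmented Lagrangian methods, or those that use second-order corrections or restoration phases. It shows that an algorithm must be able to depart from (4) if it is to generate AKKT sequences on all polynomial problems with a single feasible point. Our example has high degree, and we do not know whether two constraints, or convex constraint functions, can produce the same behavior.

## References

1. Andreani, R., Haeser, G., Martínez, J.M.: On sequential optimality conditions for smooth constrained optimization. Optimization **60**, 627–641 (2011)
2. Andreani, R., Haeser, G., Mito, L.M., Ramírez, H.: Sequential constant rank constraint qualifications for nonlinear semidefinite programming with applications. arXiv:2106.00775 (2021)
3. Andreani, R., Martínez, J.M., Santos, L.T.: Newton's method may fail to recognize proximity to optimal points in constrained optimization. Math. Program. **160**, 547–555 (2016)
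4. Andreani, R., Martínez, J.M., Santos, L.T., Svaiter, B.F.: On the behavior of constrained optimization methods when Lagrange multipliers do not exist. Optim. Methods Softw. **29**, 646–657 (2014)
5. Byrd, R.H., Marazzi, M., Nocedal, J.: On the convergence of Newton iterations to non-stationary points. Math. Program. **99**, 127–148 (2004)
6. Izmailov, A.F., Uskov, E.I.: Attraction of Newton method to critical Lagrange multipliers: fully quadratic case. Math. Program. **152**, 33–73 (2015)
7. Łojasiewicz, S.: Ensembles semi-analytiques. IHES, Bures-sur-Yvette (1965)
8. Nocedal, J., Wright, S.J.: Numerical Optimization, 2nd edn. Springer, New York (2006)
9. Ortega, J.M., Rheinboldt, W.C.: Iterative Solution of Nonlinear Equations in Several Variables. Academic Press, New York (1970)
10. Qi, L., Wei, Z.: On the constant positive linear dependence condition and its application to SQP methods. SIAM J. Optim. **10**, 963–981 (2000); corrigendum, **11**, 1145–1146 (2001)
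11. Wächter, A., Biegler, L.T.: Failure of global convergence for a class of interior point methods for nonlinear programming. Math. Program. **88**, 565–574 (2000)
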